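# Sharp Convergence Times for Gaussian Deconvolution on the Torus via Wasserstein Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the entropy-regularised Wasserstein gradient flow for a Fredholm equation of the first kind needs to bring its objective below a fixed tolerance. We consider the mean-field flow on the $n$-dimensional torus, with a smooth positive solution $\rho^\star$, a Gaussian kernel of width $\sigma\to0$, and a regularisation parameter $\alpha$ lying between two fixed positive powers of $\sigma$. For $n\le2$ the time is bounded over all initial distributions. For $n\geq3$ the worst-case time is $(\sigma^n+\alpha)^{-(n-2)/n}$ up to a logarithmic factor, which we identify, and every point mass attains it. For $n=2$ a point mass at $x_0$ stays in place and loses mass at the limiting rate $4\pi\rho^\star(x_0)$.

## 1 Introduction

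Crucinio, Doucet and Johansen (n.d.) solve $\mu=\rho K$ by following the Wasserstein gradient flow of a penalised Kullback–Leibler divergence $E$. Under a concavity assumption on $K$ they argue that $E$ is displacement convex. This would give
$$E(\rho_t)-E(\rho^\star)\le W_2^2(\rho_0,\rho^\star)/(2t)\tag{1}$$
(Ambrosio et al., 2008, Chapter 11), and hence a convergence time independent of the kernel and of the penalty. Their experiments use Gaussian kernels, which are not concave, and in one dimension they find point masses to be among the best initial distributions.

We show how far these two findings extend, for narrow Gaussian kernels and smooth positive solutions on the torus. A uniform convergence time holds if and only if $n\le2$. For $n\geq3$ a point mass is, up to a constant factor, the slowest initial distribution. We prove a polynomial lower bound for it and a matching upper bound for every initial distribution. In the critical dimension $n=2$ we find the exact rate at which the point mass dissolves.

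Crucinio et al. (2022) prove convergence of a stabilised version of the flow, without a rate. The general results of Chizat (2022) and Nitanda et al. (2022) give rates through a log-Sobolev constant, whose standard estimate is exponentially small in $1/\alpha$. For quadratic interaction energies, Lin and Rigollet (2026) obtain global rates for the uniform target and initial densities in $L^q$, $q>1$. We are not aware of an earlier lower bound for the present flow, or of a matching upper bound.

## 2 Background

### 2.1 The Gradient Flow

Let $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. We identify functions and measures on $\mathbb T^n$ with their periodic extensions. For a smooth positive Markov transition density $K$ and $\alpha>0$, set
$$E(\rho)=\mathrm{KL}(\mu,\rho K)+\alpha\int\rho\log\rho .$$
Both terms are non-negative. The gradient flow of $E$ is
$$\partial_t\rho_t=-\nabla\cdot(\rho_t\nabla V_t)+\alpha\Delta\rho_t,\qquad V_t(x)=\int\mu(dy)\frac{K(x,y)}{\rho_tK(y)},\tag{2}$$
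which describes the law of the McKean–Vlasov SDE $dX_t=\nabla V_t(X_t)dt+\sqrt{2\alpha}\,dW_t$. The drift is smooth in $x$ and Lipschitz in $(x,\rho)$. Thus (2) has a unique solution from any probability measure $\rho_0$, this solution is smooth and positive for $t>0$, and $E(\rho_t)$ is non-increasing.

### 2.2 Logarithmic Diffusion

If $K$ is formally replaced by the identity and $\alpha=0$, then (2) becomes
$$\partial_t\rho=\nabla\cdot\big(\mu\nabla\log(\rho/\mu)\big),\tag{3}$$
a logarithmic diffusion (see Zhu, 2024). Very fast diffusions do not smooth point masses in high dimension (Brezis and Friedman, 1983). For $\partial_t\rho=\Delta\log\rho$ in the plane, Vázquez (2007) showed that a point mass loses mass at rate $4\pi$. These facts suggested our results, but we do not use them, since (2) lacks the comparison principle of the local theory.

The nonlocal-to-local limits of Carrillo et al. (2023) and Craig et al. (2023) require bounded initial entropy. For $\partial_t\rho=\Delta\rho^m$ the latter reaches $m>n/(n+2)$, whereas (3) corresponds to $m=0$. We borrow two ideas from this literature. One is the use of entropy as a second Lyapunov functional, due to Lions and Mas-Gallic (2001) and also central in Lin and Rigollet (2026). The other is the $H^{-1}$ structure of the local equation, exploited by Craig et al. (2023).

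## 3 Convergence Times

We work under the following assumptions.

**(A0)** $\rho K=\phi_\sigma*\rho$ on $\mathbb T^n$, where $\phi_\sigma$ is the $\mathcal N(0,\sigma^2 Id)$ density.

**(A1)** $\mu=\rho^\star K$ for a fixed, strictly positive probability density $\rho^\star\in C^\infty(\mathbb T^n)$.

**(A2)** $\sigma^p\le\alpha\le\sigma^{1/p}$ for a fixed $p\geq1$.

By (A1), $\log\mu$ and all its derivatives are bounded uniformly in $\sigma$, and $0\le\min E\le E(\rho^\star)=O(\alpha)$. Assumption (A2) allows $\alpha$ to be any positive power of $\sigma$.

Throughout, $\sigma$ is sufficiently small. Positive constants $c,C$ depend only on $n,p,\rho^\star$ and on any displayed subscript. Terms $o(1)$ refer to $\sigma\to0$ and are uniform in $\alpha$ and $\rho_0$. Define
$$\tau_\varepsilon(\rho_0)=\inf\{t>0:E(\rho_t)\le\varepsilon\},\qquad L=\log(1/\sigma),$$
and, for $n\geq3$,
$$\ell=\max\{\sigma\sqrt L,(\alpha/L)^{1/n}\},\qquad T=\frac1{L\ell^{n-2}}=\min\left\{\frac{1}{\sigma^{n-2}L^{n/2}},\frac1{\alpha^{(n-2)/n}L^{2/n}}\right\}.$$
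Note that $\alpha T\le\ell^2\to0$ and $L/T\to0$.

**Theorem 1.** *Assume (A0)–(A2) and $n\geq3$.*

*(a) Let $\rho_0=\delta_{x_0}$ and $\theta\in(0,1)$. For $\sigma$ small enough depending on $\theta$, and all $t\le\theta T$,*
$$\rho_t\big(B(x_0,5\theta^{-1/(n+2)}\ell)\big)\geq1-C\theta^{2/(n+2)},\qquad \mathrm{KL}(\mu,\rho_tK)\geq\frac{\log(1/\theta)}{n+2}-C.$$

*(b) For every $\rho_0$ and $CT\le t\le1/\alpha$,*
$$E(\rho_t)\le CL/t+C(T/t)^{n/(n-2)}.$$
*The last term can be omitted when $\ell=\sigma\sqrt L$, in particular when $\alpha\le\sigma^n$.*

*Consequently, for each $\varepsilon>0$, all sufficiently small $\sigma$ and all $x_0$,*
$$c_\varepsilon T\le\tau_\varepsilon(\delta_{x_0})\le\sup_{\rho_0}\tau_\varepsilon(\rho_0)\le C_\varepsilon T.$$

**Theorem 2.** *Assume (A0)–(A2), $n=2$ and $\rho_0=\delta_{x_0}$, and fix $t>0$. Every weak limit point of $\rho_t$ as $\sigma\to0$ gives mass exactly*
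$$\big(1-4\pi\rho^\star(x_0)\,t\big)_+$$
*to $x_0$ and has no atom elsewhere.*

**Theorem 3.** *Assume (A0)–(A2).*

*(a) If $n\le2$, then $\sup_{\rho_0}E(\rho_t)\le C/t+o(1)$ for each fixed $t\geq C$.*

*(b) In any dimension, if $\mathrm{KL}(\rho_0,\rho^\star)\le B$, then $E(\rho_t)\le C_B/\log t+o(1)$ for each fixed $t\geq C_B$.*

Thus for $n\geq3$ inequality (1) fails even if its right-hand side is multiplied by an arbitrary constant. When $\alpha\le\sigma^n$, a $1/t$ bound is recovered after the waiting time $T$, at the cost of a factor $L$.

## 4 Properties of the Flow

We omit the time index where possible, and write
$$u=\rho K,\qquad w=\log(u/\mu),\qquad \bar w=\int\mu w=-\mathrm{KL}(\mu,u),\qquad D=\int\mu|\nabla w|^2 .$$
In this notation
$$\nabla V=-\phi_\sigma*\Big(\frac\mu u\nabla w\Big).\tag{4}$$

### 4.1 Posterior Estimates

Under $\mathbb E_y$, let $X\in\mathbb R^n$ have the posterior law $\phi_\sigma(y-x)\rho(dx)/u(y)$, and put $Z=(X-y)/\sigma$. A star denotes the same objects for $\rho^\star$. Completing the square gives
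$$\Psi(z):=\log\mathbb E_ye^{z\cdot Z}=|z|^2/2+\log u(y+\sigma z)-\log u(y).$$
Since $\Psi$ is convex,
$$\nabla^2w\geq-2\sigma^{-2}Id,\qquad|\nabla w|\le C\sigma^{-2}.\tag{5}$$
The second bound follows from the first because $\partial_iw$ vanishes somewhere on each circle in direction $i$. Define
$$\omega(y)^2=\sigma^2\int_{|z|\le4}|\nabla w(y+\sigma z)|^2dz,\qquad\text{so that}\qquad\|\omega\|_2\le C\sigma\sqrt D .$$

**Lemma 4.** *Let $b=\nabla\log\rho^\star$. For every probability measure $\rho$ and every $y$,*
$$\mathbb E_y|Z|\le\log\mathbb E_ye^{|Z|}\le C(1+\omega(y)),\qquad|\mathbb E_yb(X)-\mathbb E^\star_yb(X)|\le C(\omega(y)+\sigma^p).$$

*Proof.* A convex function satisfies $\sup_{B(0,2)}|\nabla\Psi|\le C\|\nabla\Psi\|_{L^2(B(0,4))}$, by the interior gradient bound of Evans and Gariepy (1992, Section 6.3) and Poincaré's inequality. As $\Psi(0)=0$, we get $\Psi\le C(1+\omega)$ for $|z|\le2$. Moreover $e^{|Z|}\le\sum_ze^{z\cdot Z}$, where $z$ ranges over a fixed finite subset of the sphere of radius 2. This and Jensen's inequality prove the first claim.

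The second claim is trivial if $\omega>1$, since $b$ is bounded. Suppose that $\omega\le1$ and fix an integer $k>p$. Both posteriors then have $\mathbb Ee^{|Z|}\le C$, so each derivative of $\Psi$ and $\Psi^\star$ is bounded on $B(0,1/2)$ by a constant depending on its order. On that ball, $\nabla(\Psi-\Psi^\star)=\sigma\nabla w(y+\sigma\,\cdot)$ has $L^2$ norm at most $\omega$. Interpolating with a Sobolev norm of high order bounds its $C^k$ norm by $C\omega^{1-1/k}$.

The cumulants of $Z$ up to order $k$, and hence its moments, therefore differ under the two posteriors by at most $C\omega^{1-1/k}$. In the Taylor expansion of $b(y+\sigma Z)$ the constant terms cancel, so by Young's inequality
$$|\mathbb E_yb-\mathbb E^\star_yb|\le C\sigma\omega^{1-1/k}+C\sigma^k\le C(\omega+\sigma^k).\qquad\square$$

### 4.2 Entropy Dissipation

Let $H_t=\mathrm{KL}(\rho_t,\rho^\star)$ and $I_t=\int|\nabla\rho_t|^2/\rho_t$.

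**Proposition 5.** *For every $\rho_0$ and $t>0$,*
$$H_t'\le-D_t/2-\alpha I_t+C\alpha.\tag{6}$$
*Moreover,*
$$\int_0^{1/\alpha}D_t\,dt\le CL,\qquad E(\rho_t)\le\mathrm{KL}(\mu,u_s)+C\alpha L\quad\text{for }\sigma^4\le s\le t.\tag{7}$$

*Proof.* Integration by parts gives
$$H'=\int(\nabla\rho-\rho b)\cdot\nabla V-\alpha I-\alpha\int\rho\,\nabla\cdot b .$$
By (4) and the identity $\nabla\log\mu(y)=\mathbb E^\star_yb$, the first term equals
$$-\int\mu\nabla w\cdot(\nabla\log u-\mathbb E_yb)=-D+\int\mu\nabla w\cdot(\mathbb E_yb-\mathbb E^\star_yb).$$
By Lemma 4 this is at most $-D+C\sigma D+C\sigma^p\sqrt D$, which gives (6).

Jensen's inequality and the Sobolev inequality for $\sqrt\rho$ give
$$H\le C+n\log\int\rho^{1+1/n}\le C_0\log(2+I).$$
By (6), $\xi=e^{-H/C_0}$ therefore satisfies $\xi'\geq\alpha(1-C\xi)/C_0$, so $\xi_t\geq c\min(\alpha t,1)$. Hence $H_t\le CL$ for $t\geq\sigma^4$. Together with the monotonicity of $E$, this gives the second part of (7). For the first part, integrate (6) over $[\sigma^4,1/\alpha]$, and use the bound $D\le C\sigma^{-4}$ from (5) on $[0,\sigma^4]$. $\square$

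*Proof of Theorem 3(b).* By (6), for small $\sigma$ there is $s\in[t/2,t]$ with $D_s\le C_B/t$ and $H_s\le C_B$. The data processing inequality gives $\int uw\le C_B$ at that time, so $\int_{\{w>R\}}u\le C_B/R$ for $R>0$. The map $z\mapsto e^{\min(z,R)}$ is $e^R$-Lipschitz, so Poincaré's inequality yields
$$1-C_B/R\le\int\mu e^{\min(w,R)}\le e^{\bar w}+C_Be^Rt^{-1/2}.$$
Take $R=\frac14\log t$ and apply (7). $\square$

### 4.3 Comparison with the Local Equation

Fix a smooth radial probability density $\zeta$ supported in the unit ball, and put $\zeta_r=r^{-n}\zeta(\cdot/r)$. For $\sigma\le r\le1/10$ define
$$v=\zeta_r*u,\qquad\tilde w=\zeta_r*w .$$
The next result compares (2) with (3) at scale $r$. It needs no upper or lower bound on $u$.

**Proposition 6.** *For every $f\in H^1\cap L^\infty$,*
$$\left|\int f(\partial_tv-\alpha\Delta v)+\int\mu\nabla f\cdot\nabla\tilde w\right|\le C\Big(\frac\sigma r+r\Big)\|\nabla f\|_2\sqrt D+C\frac{\sigma^2}{r^2}\|f\|_\infty D.\tag{8}$$
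*In particular,*
$$\left|\int f(\partial_tv-\alpha\Delta v)\right|\le C\|\nabla f\|_2\sqrt D+C\frac{\sigma^2}{r^2}\|f\|_\infty D.\tag{9}$$

*Proof.* Put $k_r=\zeta_r*\phi_\sigma$ and $\psi=k_r*f$. By (2) and (4),
$$\int f(\partial_tv-\alpha\Delta v)=-\int\mu(y)\,\mathbb E_y[\nabla\psi(X)]\cdot\nabla w(y)\,dy.$$
Let $\chi_r(x)=r^{-n}e^{-|x|/(2r)}$. Since $|\nabla k_r|\le C\chi_r/r$, we have
$$|k_r(x+\sigma z)-k_r(x)|\le C(\sigma/r)e^{|z|}\chi_r(x).$$
Also $\|\nabla^2\psi\|_\infty\le Cr^{-2}\|f\|_\infty$. Lemma 4 therefore gives
$$|\mathbb E_y\nabla\psi(X)-\nabla\psi(y)|\le\begin{cases}C(\sigma/r)\,(\chi_r*|\nabla f|)(y)&\text{if }\omega(y)\le1,\\ C\sigma r^{-2}\|f\|_\infty\,\omega(y)&\text{if }\omega(y)>1.\end{cases}$$
The $L^2$ norm of this difference is at most $C(\sigma/r)\|\nabla f\|_2+C(\sigma/r)^2\|f\|_\infty\sqrt D$.

Next, $\|k_r-\zeta_r\|_1\le C\sigma/r$, so $\|\nabla\psi-\zeta_r*\nabla f\|_2\le C(\sigma/r)\|\nabla f\|_2$. Finally, as $\mu$ is Lipschitz, moving $\zeta_r$ from $\nabla f$ to $\nabla w$ changes the integral by at most $Cr\|\nabla f\|_2\sqrt D$. $\square$

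## 5 Dimension Three and Higher

### 5.1 Lower Bound

By (9), the rate at which mass can leave a ball is controlled by its capacity, which is of order $r^{n-2}$.

*Proof of Theorem 1(a).* Let $r=\theta^{-1/(n+2)}\ell$. Take a smooth $f$ with values in $[0,1]$, equal to 1 on $B(x_0,2r)$ and supported in $B(x_0,3r)$, with $|\nabla f|\le C/r$ and $|\Delta f|\le C/r^2$. Chebyshev's inequality gives $\int fv_0\geq1-C\sigma^2/r^2$. For $t\le\theta T$, (9), (7) and the Cauchy–Schwarz inequality give
$$1-\int fv_t\le C\sqrt{r^{n-2}tL}+C\,\frac{\sigma^2L+\alpha t}{r^2}\le C\theta^{2/(n+2)},$$
where we used $\sigma^2L\le\ell^2$ and $\alpha T\le\ell^2$.

Thus the complement $U$ of $B(x_0,4r)$ has $u_t(U)\le C\theta^{2/(n+2)}$. A second use of Chebyshev's inequality gives the bound on $\rho_t$. For small $\sigma$ we have $\mu(U)\geq1/2$, and restricting the divergence to the partition $\{U,U^c\}$ gives
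$$\mathrm{KL}(\mu,u_t)\geq\tfrac12\log\big(1/u_t(U)\big)-\log2.\qquad\square$$

### 5.2 Upper Bound

Take $r=\sigma\sqrt L$ and $q=2n/(n-2)$. Given $t\in[T,1/\alpha]$, put $\eta=(T/t)^{q/2}$, so that $(Lt)^{-q/2}=\eta\ell^n$. When $\ell>r$ we first show that the noise spreads the mass to scale $\ell$.

**Lemma 7.** *There is $s\in[t/2,t]$ such that $D_s\le CL/t$ and, if $\ell>r$,*
$$\int_{\{v_s\geq\ell^{-n}\}}v_s\le C\eta .$$

*Proof.* If $\ell=r$, this follows from (7). Otherwise $\ell^n=\alpha/L$. Put $z=1+\ell^nv$, and define $\Phi$ by $\Phi(0)=0$ and $\Phi'(v)=1-z^{-2/n}$. Then $0\le\int\Phi(v)\le1$ and $0<\Phi''\le\ell^n$. Let
$$Y=\int\Phi''(v)|\nabla v|^2=\frac{2q^2}{n}\,\ell^{-n}\|\nabla z^{1/q}\|_2^2 .$$
The function $f=\Phi'(v)$ has $\|f\|_\infty\le1$ and $\|\nabla f\|_2^2\le\ell^nY$. Hence (9) gives
$$\frac d{dt}\int\Phi(v)\le-\alpha Y+C\sqrt{\ell^nYD}+CD/L\le-\alpha Y/2+CD/L .$$
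By (7), $\int_0^t(\alpha Y+D/L)\le C$. Choose $s\in[t/2,t]$ at which the integrand is at most $C/t$. At that time $\|\nabla z^{1/q}\|_2^2\le C/(Lt)$.

The mean of $z^{1/q}$ is at most $(1+\ell^n)^{1/q}=1+o(1)$. So on $\{z\geq2\}$ the function $z^{1/q}$ exceeds its mean by at least $cz^{1/q}$. The Sobolev–Poincaré inequality now gives $\int_{\{z\geq2\}}z\le C(Lt)^{-q/2}=C\eta\ell^n$, and the claim follows. $\square$

*Proof of Theorem 1(b).* Work at the time $s$ of Lemma 7. Put $g=w-\bar w$ and $\kappa=1/(2np)$, and let
$$S=\{g>2\kappa L\},\qquad S'=\{g>\kappa L\}.$$
The Sobolev–Poincaré inequality gives $\int|g|^q\le CD^{q/2}$, so
$$|S'|\le C(D/L^2)^{q/2}\le C\eta\ell^n .$$

We first bound $u(S)$. If $x\in S$, then by (5) the set $S'$ contains the half-ball
$$\{x':|x'-x|\le\sqrt\kappa\,r,\ \nabla g(x)\cdot(x'-x)\geq0\}.$$
Hence $|S'\cap B(x,2r)|\geq cr^n$ for every $x$ in the $r$-neighbourhood $S^r$ of $S$. Integrating over $x$ gives $|S^r|\le C|S'|\le C\eta\ell^n$. If $\ell=r$ and $\eta$ is below a small constant, this forces $S=\emptyset$. If $\ell>r$, Lemma 7 gives
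$$u(S)\le\int_{S^r}v\le\ell^{-n}|S^r|+C\eta\le C\eta .$$

Outside $S$ we have $e^g\le1+g+g^2+\sigma^{-2\kappa}|g|^q$, and the right-hand side is positive everywhere. Since $\int\mu g=0$,
$$e^{-\bar w}(1-u(S))=\int_{S^c}\mu e^g\le1+CD+C\sigma^{-2\kappa}D^{q/2}\le1+CD .$$
The last step uses $D^{q/2-1}\le C(L/T)^{2/(n-2)}\le CL^4\ell^2$ and $\ell\le\sigma^{2\kappa}$. Therefore
$$\mathrm{KL}(\mu,u_s)\le CL/t-\log(1-u(S)).$$
The result follows from (7) and $\alpha\le1/t$. $\square$

## 6 Dimensions One and Two

A one-dimensional flow, multiplied by the uniform distribution in a second coordinate, is a two-dimensional flow with the same value of $E$. We may therefore take $n=2$. Throughout this section $r=\sigma L$.

The entropy can be of order $L$, so it does not give a bounded convergence time. We replace it by a bounded, truncated $H^{-1}$ energy.

### 6.1 A Bounded Lyapunov Functional

Let $\mathcal Lf=-\nabla\cdot(\mu\nabla f)$, and let $G$ be its symmetric, mean-zero Green function, so that $f(x)-\int f=\int G(x,\cdot)\mathcal Lf$. Uniformly in $\sigma$,
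$$G(x,y)=\frac1{2\pi\mu(x)}\log\frac1{|x-y|}+O(1).\tag{10}$$
Indeed, applying $\mathcal L$ in $y$ to a cut-off version of the leading term gives $\delta_x$ plus a function bounded in $L^{3/2}$, and $W^{2,3/2}\subset L^\infty$.

For fixed $A\geq1$ define
$$Q=\max_{0\le f\le A}\left\{\int f(v-\mu)-\frac12\int\mu|\nabla f|^2\right\}.$$
The maximiser is unique up to an additive constant, and we normalise it by $\min f=0$. Then $0\le Q\le\max f\le A$ and $\|\nabla f\|_2^2\le CA$.

We use the standard regularity theorem for the two-obstacle problem with smooth data (Troianiello, 1987, Chapter 4): $f\in W^{2,m}$ for every finite $m$. The variational inequality then gives, almost everywhere,
$$h:=\mathcal Lf=(v-\mu)\mathbf 1_{\{0<f<A\}},\qquad v\geq\mu\text{ on }\{f=A\},\qquad v\le\mu\text{ on }\{f=0\}.\tag{11}$$
Put $J=\int h\log(v/\mu)$. Its integrand is non-negative, and $J$ is continuous in time because $h$ is continuous in $H^{-1}$.

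For all $x$ and all $\beta>0$ we have, with $C$ independent of $A$,
$$\int G(x,\cdot)h\geq\int G_+(x,\cdot)h_+-C,\tag{12}$$
$$\int|G(x,\cdot)h|\le\frac J\beta+\beta\int\mu\,G(x,\cdot)^2e^{\beta|G(x,\cdot)|}.\tag{13}$$
Inequality (12) follows from (10), $\int h_+\le1$ and $h_-\le\mu$. For (13), the set where $|\log(v/\mu)|\geq\beta|G|$ contributes at most $J/\beta$, and elsewhere $|h|\le\beta\mu|G|e^{\beta|G|}$.

By (10), the last integral in (13) is bounded as long as $\beta$ stays below $4\pi\mu(x)$ by a fixed margin. If $A=1$, this gives $\max f\le2J/\beta+C\beta$ for all small $\beta$. Choosing $\beta=c\max f$ yields
$$J\geq c(\max f)^2\geq cQ^2\qquad(A=1).\tag{14}$$

Partition $\mathbb T^2$ into equal squares $R_j$ with side in $[r/2,r]$. Let $d_j$ be the integral of $|\nabla w|^2$ over the $2r$-neighbourhood of $R_j$, so that $\sum_jd_j\le CD$.

**Lemma 8.** *The function $\gamma=\log(v/\mu)-\tilde w$ satisfies $-Cr\le\gamma\le CL^{-2}+C\sqrt{d_j}\log L$ on $R_j$. Consequently,*
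$$\|\log(v/\mu)-w\|_1\le CL^{-2}+Cr\sqrt D\log L.\tag{15}$$

*Proof.* We have $\log(v/\mu)=\log(\zeta_r*e^w)+O(r)$. Jensen's inequality gives the lower bound, and clearly $\gamma(x)\le Cr+\sup_{B(x,r)}w-\tilde w(x)$.

By (5), $w\le\zeta_{\sigma/L}*w+L^{-2}$. For $x'\in B(x,r)$, pass from $\zeta_{\sigma/L}*w(x')$ to $\zeta_r*w(x')$ in $O(\log L)$ steps, each at most doubling the radius, and then to $\zeta_r*w(x)$. By the planar Poincaré inequality, each step changes the value by at most $C\|\nabla w\|_{L^2(B(x,2r))}$. This proves the upper bound. Summing over the $O(r^{-2})$ squares and using $\|\tilde w-w\|_1\le Cr\sqrt D$ gives (15). $\square$

**Proposition 9.** *For fixed $A$, uniformly over $0\le s\le t$ in a bounded interval,*
$$Q_t+\int_s^tJ\le Q_s+o(1).\tag{16}$$

*Proof.* For fixed $\sigma$, $Q$ is locally Lipschitz in time, and $Q'=\int f\partial_tv$ wherever it is differentiable. By (8),
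$$Q'\le-J+\int h\gamma+\alpha\int v\Delta f+C_A\big(\sqrt D/L+D/L^2\big).$$
On $\{0<f<A\}$ we have
$$v\Delta f=\frac v\mu(\mu-\nabla\mu\cdot\nabla f-v)\le\frac{(\mu-\nabla\mu\cdot\nabla f)^2}{4\mu},$$
and $\Delta f=0$ almost everywhere else. Hence $\int v\Delta f\le C_A$.

To bound $\int h\gamma$, put $m_j=\int_{R_j}h_+$, so that $\sum m_j\le1$. Applying (12) at a point of $R_j$ gives $A\geq cLm_j-C$, so $m_j\le C_A/L$. Write $m_j=m_j'+m_j''$, where $m_j'$ is the contribution of $\{v\geq\mu/\sigma\}$. Then $\sum m_j'\le J/L$ and $m_j''\le Cr^2/\sigma=C\sigma L^2$. Therefore
$$\sum m_j^2=\sum m_jm_j'+\sum m_jm_j''\le C_A(J+1)/L^2 .$$
Lemma 8 and the Cauchy–Schwarz inequality now give
$$\int h\gamma\le CL^{-2}+C_A\frac{\log L}{L}\sqrt{D(J+1)}\le o(1)\,(1+J+D/L).$$
Thus $Q'\le-(1-o(1))J+o(1)(1+D/L)$. By (7) and $0\le Q\le A$, the time integral of $J$ is bounded, and (16) follows. $\square$

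*Proof of Theorem 3(a).* Take $A=1$. By (7) and (16) there is $s\in[t/2,t]$ with $J_s\le C/t$ and $D_s\le CL$. For $t\geq C$, (14) gives $\max f<1$. Adding a small constant to $f$ then produces a maximiser that touches neither constraint, so $h=v-\mu$. Hence $\mathrm{KL}(\mu,v_s)\le J_s\le C/t$. By (15), $\mathrm{KL}(\mu,u_s)\le C/t+o(1)$, and (7) completes the proof. $\square$

### 6.2 Dissolution of a Point Mass

We first need a rough bound that holds at every positive time.

**Lemma 10.** *For fixed $\tau\in(0,1)$ and small $\sigma$, $\mathrm{KL}(\mu,u_t)\le C_\tau\sqrt L$ for all $t\geq\tau$.*

*Proof.* Take $A=1$ and choose $s\in[\tau/2,\tau]$ with $J_s\le C_\tau$ and $D_s\le C_\tau L$. By (16), $Q\geq Q_s-o(1)$ on $[0,s]$. Then (14) and (16) give $Q_s+csQ_s^2\le1+o(1)$. So $Q_s\le1-\eta$ for some $\eta>0$ depending on $\tau$ but not on $\sigma$.

At time $s$, (11) gives $Q=\int_{\{f=1\}}(v-\mu)+\frac12\int\mu|\nabla f|^2$. For a large constant $R=R_\tau$, it follows that
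$$\int_{\{v\geq R\mu\}}v\le Q+\frac J{\log R}+\frac1R\le1-\frac\eta2 .$$
The set $\{\eta/4\le v/\mu<R\}$ therefore has $v$-mass at least $\eta/4$, and so has $\mu$-mass at least $\eta/(4R)$. On the other hand, (15) and Poincaré's inequality give $\|\log(v/\mu)-\bar w\|_1\le C_\tau\sqrt L$. Hence $-\bar w\le C_\tau\sqrt L$, and (7) extends the bound to later times. $\square$

*Proof of Theorem 2.* Let $t^\star=1/(4\pi\rho^\star(x_0))$. The measures $\rho_t$ and $v_t$ have the same weak limit points. Let $\nu$ be one of them.

*Lower bound.* Put $a=\sigma^{1/(4p)}$ and $g=\int G(\cdot,y)\zeta_a(y-x_0)dy$, so that $\mathcal Lg=\zeta_a(\cdot-x_0)-1$. By (10),
$$g(x)=\frac1{2\pi\mu(x_0)}\log\frac1{|x-x_0|+a}+O(1).$$
Thus $\|g\|_\infty\le CL$ and $\int\mu|\nabla g|^2=\int g\mathcal Lg\le CL$. The elliptic estimate $\|\nabla g\|_\infty\le C\|\mathcal Lg\|_\infty$ gives $\alpha\|\Delta g\|_\infty\le C\alpha a^{-2}=o(1)$. By (8) and (7),
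$$\int g(v_0-v_t)\le\int_0^t\!\!\int\mu\nabla g\cdot\nabla\tilde w_s\,ds+C_t .$$

Fix a small $\tau\in(0,t)$. The interval $[0,\tau]$ contributes at most $CL\sqrt\tau$, by the Cauchy–Schwarz inequality and (7). For $s\geq\tau$ we use Jensen's inequality, the bound $\int e^{\tilde w}\le\int e^w\le C$, Poincaré's inequality and Lemma 10 to get
$$\int\mu\nabla g\cdot\nabla\tilde w=\int\zeta_a(\cdot-x_0)\tilde w-\int w\le2\log(1/a)+C_\tau\sqrt L+C\sqrt D .$$
The function $\hat g=2\pi\mu(x_0)g/\log(1/a)$ therefore satisfies
$$\int\hat gv_t\geq\int\hat gv_0-4\pi\mu(x_0)t-C\sqrt\tau-o(1).$$
Now $\int\hat gv_0\to1$, $\hat g\le1+o(1)$, and $\hat g\to0$ uniformly outside any neighbourhood of $x_0$. Letting $\sigma\to0$ and then $\tau\to0$ gives
$$\nu(\{x_0\})\geq1-t/t^\star.\tag{17}$$

*Upper bound.* Fix $A\geq1$ and $0<\beta<4\pi\rho^\star(x_0)$. Choose a ball $U$ centred at $x_0$ with $4\pi\inf_U\rho^\star>\beta$. We claim that, for each $s\in(0,t^\star)$,
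$$\liminf_{\sigma\to0}J_s\geq\beta A-C_\beta.\tag{18}$$

Suppose first that $f<A$ on $U$ along a subsequence. Then (11) gives $J_s\geq\int_U(v-\mu)_+\log(v/\mu)$. This tends to infinity, because (17) at time $s$ prevents $v_s$ from being uniformly integrable on $U$ along any subsequence.

Otherwise there are $x_1\in U$ and $x_2$ with $f(x_1)=A$ and $f(x_2)=0$. Applying (13) at $x_1$ and (12) at $x_2$ gives
$$A=\int\big(G(x_1,\cdot)-G(x_2,\cdot)\big)h\le J_s/\beta+C_\beta .$$
This proves (18). By (16) and Fatou's lemma,
$$\limsup Q_t\le A-\min(t,t^\star)(\beta A-C_\beta).$$

Let $F$ be a finite set. Points have zero capacity in the plane, so there are smooth functions with values in $[0,A]$, equal to $A$ on $F$, whose $H^1$ norm is arbitrarily small. Using them in the definition of $Q_t$ gives $\limsup Q_t\geq A\nu(F)$. Divide by $A$, let $A\to\infty$, and then let $\beta\uparrow1/t^\star$. We obtain $\nu(F)\le(1-t/t^\star)_+$ for every finite $F$. Together with (17), this proves the theorem. $\square$

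## 7 Examples

**Density deconvolution ($n=1$).** By Theorem 3(a), the flow from a point mass converges in a time that stays bounded as the kernel narrows. This agrees with the toy example of Crucinio, Doucet and Johansen (n.d., Section 6.1). Their slow convergence from the uniform distribution does not conflict with Theorem 3, because our constants depend on $\min\rho^\star$, which is extremely small in their example.

**Image deblurring ($n=2$).** Theorem 2 and lower semicontinuity of the divergence give $\liminf\mathrm{KL}(\mu,\rho_tK)\geq\log(t^\star/t)$ for $t<t^\star$. Hence
$$\liminf_{\sigma\to0}\tau_\varepsilon(\delta_{x_0})\geq\frac{e^{-\varepsilon}}{4\pi\rho^\star(x_0)} .$$
A point mass placed in a dark part of the image causes a delay inversely proportional to the intensity there.

**Volume deblurring ($n=3$).** If $\alpha\le\sigma^3$, a point mass needs a time of order $\sigma^{-1}L^{-3/2}$, while the uniform distribution needs a bounded time. Reducing the blur thus makes the flow from a point mass slower. Increasing the penalty to $\alpha=\sigma$ only reduces the time to order $\sigma^{-1/3}L^{-2/3}$.

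**Remark 11.** Our results concern the continuous-time mean-field flow. For fixed $\sigma$ and $\alpha$, propagation of chaos on $[0,T]$ shows that the delay in Theorem 1(a) persists in the particle system when the numbers of particles and of samples from $\mu$ are large enough. We make no claim about small particle systems.

## References

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

H. Brezis and A. Friedman. Nonlinear parabolic equations involving measures as initial conditions. *Journal de Mathématiques Pures et Appliquées*, 62:73–97, 1983.

J. A. Carrillo, A. Esposito, and J. S.-H. Wu. Nonlocal approximation of nonlinear diffusion equations. arXiv:2302.08248, 2023.

L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. arXiv:2202.01009, 2022.

K. Craig, M. Jacobs, and O. Turanova. Nonlocal approximation of slow and fast diffusion. arXiv:2312.11438, 2023.

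F. Crucinio, A. Doucet, and A. M. Johansen. Solving Fredholm integral equations of the first kind via Wasserstein gradient flow. Manuscript, n.d.

F. R. Crucinio, V. De Bortoli, A. Doucet, and A. M. Johansen. Solving Fredholm integral equations of the first kind via Wasserstein gradient flows. arXiv:2209.09936, 2022.

L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

Z. Lin and P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.

P.-L. Lions and S. Mas-Gallic. Une méthode particulaire déterministe pour des équations diffusives non linéaires. *Comptes Rendus de l'Académie des Sciences, Série I*, 332:369–376, 2001.

A. Nitanda, D. Wu, and T. Suzuki. Convex analysis of the mean field Langevin dynamics. In *International Conference on Artificial Intelligence and Statistics*, 2022.

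G. M. Troianiello. *Elliptic Differential Equations and Obstacle Problems*. Plenum Press, 1987.

J. L. Vázquez. Finite-time blow-down in the evolution of point masses by planar logarithmic diffusion. *Discrete and Continuous Dynamical Systems*, 19(1):1–35, 2007.

J.-J. Zhu. Inclusive KL gradient flows: Otto-Wasserstein, Fisher-Rao-Gaussian, and local-estimator dynamics. arXiv:2411.00214, 2024.
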